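\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\title{Sharp Conditions for the Kato Stability of\\ Port-Hamiltonian Systems with a Moving Interface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Summary}
We study two linear systems of two conservation laws with Lipschitz energy densities and dissipative boundary conditions, joined by a passive interface that follows a continuous path. Every frozen interface position yields a generator of a contraction semigroup. Kato stability of this family of generators was known only for diagonal, mutually proportional densities. We give explicit algebraic conditions that are necessary and sufficient in three situations: for a given piecewise monotone path, for a given continuous path and constant densities, and for all paths in a compact interval at once. For a general path and variable densities, our necessary and our sufficient condition differ only in whether one algebraic condition is imposed at the times where the path oscillates or also near them.

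We also show that, for a nonconstant $\mathcal C^1$ path, the family can generate an evolution system of classical solutions only if the interface velocity always lies between the wave speeds of the two media. An example shows that generation does occur in this range.

\section{Introduction}
\subsection{Background}
A port-Hamiltonian model describes a system by its energy and by the power passing through its ports. For first-order systems on an interval, dissipative boundary conditions lead to contraction semigroups \cite{JZ}. Diagne and Maschke \cite{DM} extended the modeling to two media with energy densities $\Q^-$ and $\Q^+$ that are separated by a moving interface. Kilian \cite[Theorem 5.14]{K} proved that for each frozen position $y$, and each passivity constant $r\ge0$ of the interface, the associated operator $A_y$ generates a contraction semigroup; see also \cite{KMMW1}.

A path $l$ of the interface produces the family $A(t)=A_{l(t)}$. The main result of \cite{K} on moving interfaces is that this family is stable in the sense of Kato \cite[Theorem 5.23, Corollary 5.25]{K}. It assumes that $l$ and $\Q^\pm$ are $\mathcal C^1$, that $r=0$, and that $\Q^\pm$ are diagonal, proportional at every point, and equal at a reference point. This theorem was published by Kilian, Maschke, Mironchenko and Wirth \cite{KMMW2} and is, to our knowledge, the best available. An example in \cite{KMMW2} shows that the proof fails without the assumption on the densities, but does not decide whether stability fails. The generation of an evolution family is left open there. For $r>0$ there is a conditional criterion \cite[Corollary 5.26]{K}, which applies only if $\Q^+=\Q^-$ along the path, see Remark~\ref{rem:compare}.

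We allow arbitrary positive definite Lipschitz densities, any $r\ge0$, and any continuous path. Our conditions involve the impedances $Z^\pm$ and the speeds $\lambda^\pm$ and $\mu^\pm$ of right- and left-moving waves, which are defined in \eqref{eq:speeds}. They enter through
\begin{equation}\label{eq:kgh}
\kappa=\frac{r(Z^-+Z^+)}{1+r(Z^-+Z^+)},\qquad g=\sqrt{\lambda^-/\lambda^+},\qquad h=\sqrt{\mu^+/\mu^-}.
\end{equation}
We prove the following.
\begin{itemize}
\item For a piecewise monotone path, the family is stable if and only if $\kappa g<1$ where the interface moves right and $\kappa h<1$ where it moves left. For $r=0$ it is therefore always stable. See Corollary~\ref{cor:main}\,(i).
\item The family is stable for all paths in a nondegenerate compact interval if and only if, on that interval, $Z^+=Z^-$, $\kappa g<1$, $\kappa h<1$ and $(1-\kappa)^2gh\le(1-\kappa g)(1-\kappa h)$. See Corollary~\ref{cor:main}\,(ii).
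\item For constant densities, stability is decided for every continuous path, see Corollary~\ref{cor:main}\,(iii). All three statements follow from Theorem~\ref{thm:main}.
\item A nonconstant $\mathcal C^1$ path admits an evolution system of classical solutions only if $\lambda^-\le\dot l\le\lambda^+$ throughout or $\mu^+\le-\dot l\le\mu^-$ throughout. With strict inequalities this is sufficient for constant diagonal densities and $r=0$. See Theorem~\ref{thm:gen}.
\end{itemize}

Several ingredients have a history. Weighted energies in characteristic variables are a standard tool \cite{BC}, also for switched hyperbolic systems \cite{PGW}. The splitting of a wave at a sudden change of medium goes back to Morgenthaler \cite{Mo}. Lurie and Weekes \cite{LW} found that alternating spatial and temporal interfaces can pump energy into a wave. Apffel and Fort \cite{AF} studied such cascades, and observed the lossless form of the cancellation in \eqref{eq:loop} below. What we add is the exact threshold for the family $(A(t))$ and the constructions that attain it along a prescribed path.

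\subsection{Outline}
Section~\ref{sec:model} introduces the model and its wave variables. Section~\ref{sec:stab} contains the stability theorem, its consequences, and an example. Section~\ref{sec:gen} treats evolution systems, and Section~\ref{sec:concl} lists what remains open.

\section{The Model and its Wave Variables}\label{sec:model}
We first recall the operators from \cite{K} and then rewrite them in terms of travelling waves.

\subsection{The Family of Port-Hamiltonian Operators}
Let $X=L^2([a,b],\R^2)$, $P_1=-\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $\Sigma=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]\in\R^{4\times4}$. The following assumptions hold throughout.
\begin{enumerate}[label=(A\arabic*)]
\item $\Q^\pm\colon[a,b]\to\R^{2\times2}$ are Lipschitz, with symmetric positive definite values.
\item $r\in[0,\infty)$, and $W_B\in\R^{2\times4}$ has rank $2$ and satisfies $W_B\Sigma W_B^\top\ge0$.
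\item $l\colon[0,\tau]\to(a,b)$ is continuous, where $0<\tau<\infty$.
\end{enumerate}
For $y\in(a,b)$, let $\Q_y=\Q^-$ on $[a,y)$ and $\Q_y=\Q^+$ on $(y,b]$. The norms $\|x\|_y^2=\int_a^bx^\top\Q_yx\,dz$ are equivalent to the norm of $X$, uniformly in $y$. The domain $D(A_y)$ consists of all $x\in X$ for which $e=\Q_yx$ is $H^1$ on both sides of $y$ and
\begin{gather}
e_2(y^-)=e_2(y^+)=r\big(e_1(y^-)-e_1(y^+)\big),\label{eq:int}\\
W_B\begin{bmatrix}f_\partial\\ e_\partial\end{bmatrix}=0,\qquad f_\partial=\tfrac1{\sqrt2}P_1\big(e(b)-e(a)\big),\quad e_\partial=\tfrac1{\sqrt2}\big(e(b)+e(a)\big).\label{eq:bdy}
\end{gather}
On each side, $A_yx=P_1\frac{d}{dz}e$. By \cite[Theorem 5.14]{K} and its proof, \eqref{eq:bdy} implies $\langle e_\partial,f_\partial\rangle\le0$, and $A_y$ generates a contraction semigroup $(S_y(s))_{s\ge0}$ on $(X,\|\cdot\|_y)$. We put $A(t)=A_{l(t)}$.

\begin{definition}[Stable Family]
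A sequence $y_1,\dots,y_m$ is \emph{admissible} if $y_j=l(t_j)$ for some $t_1\le\dots\le t_m$. The family $(A(t))_{t\in[0,\tau]}$ is \emph{stable} if there are $M\ge1$ and $\omega\in\R$ such that
\begin{equation}\label{eq:kato}
\|S_{y_m}(s_m)\cdots S_{y_1}(s_1)\|_{\mathcal L(X)}\le M\mathrm e^{\omega(s_1+\dots+s_m)}
\end{equation}
for all admissible sequences and all $s_j\ge0$.
\end{definition}

This is equivalent to the resolvent definition used in \cite{K,KMMW2}, see \cite[Theorem 5.2.2]{P}. The product in \eqref{eq:kato} is the solution operator of the system whose interface rests at $y_j$ for the time $s_j$ and is then relocated, with $x$ unchanged. So stability means that well-posedness is uniform over all stepwise motions along $l$.

\subsection{Wave Variables}
For $\Q=(Q_{ij})\in\{\Q^-,\Q^+\}$ define the positive Lipschitz functions
\begin{equation}\label{eq:speeds}
Z=\sqrt{Q_{11}/Q_{22}},\qquad \lambda=\sqrt{Q_{11}Q_{22}}+Q_{12},\qquad \mu=\sqrt{Q_{11}Q_{22}}-Q_{12},
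\end{equation}
and the wave variables
\[
u=\sqrt{\tfrac\lambda2}\,\big(Z^{\frac12}x_1+Z^{-\frac12}x_2\big),\quad w=\sqrt{\tfrac\mu2}\,\big(Z^{\frac12}x_1-Z^{-\frac12}x_2\big),\quad p=\sqrt\lambda\,u,\quad q=\sqrt\mu\,w .
\]
A superscript $\pm$ indicates the medium. Besides \eqref{eq:kgh}, we use
\[
d=1+r(Z^-+Z^+),\quad T=\frac{2r\sqrt{Z^-Z^+}}{d},\quad R^\pm=1-\frac{2rZ^\pm}{d},\quad \theta=\tfrac12\log\frac{Z^-}{Z^+}.
\]

\begin{lemma}\label{lem:waves}
\begin{enumerate}[label=(\roman*)]
\item We have $x^\top\Q x=u^2+w^2$. With $\sigma=Z'/(2Z)\in L^\infty$, the equation $\partial_tx=P_1\partial_z(\Q x)$ reads
\begin{equation}\label{eq:pq}
\partial_tp+\lambda\,\partial_zp=-\lambda\sigma q,\qquad \partial_tq-\mu\,\partial_zq=\mu\sigma p .
\end{equation}
\item Condition \eqref{eq:int} is equivalent to the following relations between the traces at $y$:
\begin{equation}\label{eq:scat}
p^+=Tp^-+R^+q^+,\qquad q^-=R^-p^-+Tq^+ .
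\end{equation}
\item Condition \eqref{eq:bdy} implies $p(a)^2+q(b)^2\le q(a)^2+p(b)^2$.
\item The wave variables of one vector $x$ in the two media are related by
\[
\begin{bmatrix}u^-\\w^-\end{bmatrix}=G\begin{bmatrix}u^+\\w^+\end{bmatrix},\qquad
G=\diag(\lambda^-,\mu^-)^{\frac12}\begin{bmatrix}\cosh\theta&\sinh\theta\\ \sinh\theta&\cosh\theta\end{bmatrix}\diag(\lambda^+,\mu^+)^{-\frac12}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Substitution gives the identity in (i), as well as $e_1=\sqrt{Z/2}\,(p+q)$ and $e_2=(p-q)/\sqrt{2Z}$ for $e=\Q x$. Inserting these in $\partial_tx_1=-\partial_ze_2$ and $\partial_tx_2=-\partial_ze_1$ yields \eqref{eq:pq}.

For (ii), let $f$ be the common value of $e_2(y^\pm)$, so that $p^\pm-q^\pm=\sqrt{2Z^\pm}f$. Then $e_1(y^-)=\sqrt{2Z^-}p^--Z^-f$ and $e_1(y^+)=\sqrt{2Z^+}q^++Z^+f$. Hence \eqref{eq:int} says $d\,f=r(\sqrt{2Z^-}p^--\sqrt{2Z^+}q^+)$, and eliminating $f$ gives \eqref{eq:scat}. Assertion (iii) follows from $2\langle e_\partial,f_\partial\rangle=-[p^2-q^2]_a^b$, and (iv) from $\sqrt{Z^-}=\mathrm e^\theta\sqrt{Z^+}$.
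\end{proof}

Since $T\cosh\theta=\kappa$, we have
\begin{equation}\label{eq:loop}
G_{11}=g\cosh\theta,\quad (G^{-1})_{11}=g^{-1}\cosh\theta,\quad (G^{-1})_{22}=h\cosh\theta,\quad TG_{11}=\kappa g .
\end{equation}
Thus $\kappa g$ is the gain of a right-moving wave that crosses the resting interface and is then overtaken by it. At a point where $Z^+=Z^-$,
\begin{equation}\label{eq:equalZ}
T=\kappa,\qquad R^\pm=1-\kappa>0,\qquad G=\diag(g,1/h).
\end{equation}

\begin{remark}[Reflection]\label{rem:refl}
The substitution $z\mapsto a+b-z$, $(x_1,x_2)\mapsto(x_1,-x_2)$ preserves the class of systems. It interchanges the two sides, $u$ with $w$, $\lambda^\pm$ with $\mu^\mp$, and $g$ with $h$. It does not change $\kappa$.
\end{remark}

\section{Stability of the Family of Generators}\label{sec:stab}
We begin with the notions needed for the criterion. Sufficient conditions are derived in Subsection~\ref{sub:suff} and necessary ones in Subsection~\ref{sub:nec}. They are combined in Subsection~\ref{sub:main}.

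\begin{definition}
Let $I_\to$ be the closure of the union of all intervals $(l(t),l(t'))$ with $t<t'$ and $l(t)<l(t')$. Let $I_\leftarrow$ be the closure of the union of all intervals $(l(t'),l(t))$ with $t<t'$ and $l(t')<l(t)$.

We call $t$ an \emph{oscillation time} if there is no $\delta>0$ such that $l$ is monotone on each of $[t-\delta,t]\cap[0,\tau]$ and $[t,t+\delta]\cap[0,\tau]$.
\end{definition}

By compactness, $l$ has no oscillation times if and only if it is \emph{piecewise monotone}, with finitely many pieces.

\begin{definition}[Matched Point]
A point $z\in(a,b)$ is \emph{matched} if, at $z$,
\begin{equation}\label{eq:matched}
Z^+=Z^-,\qquad \kappa g<1,\qquad \kappa h<1,\qquad (1-\kappa)^2gh\le(1-\kappa g)(1-\kappa h).
\end{equation}
\end{definition}

\subsection{Weighted Energies}\label{sub:suff}

\begin{proposition}\label{prop:suff}
Let $K\subset(a,b)$ be a compact interval. In each of the following cases, \eqref{eq:kato} holds for the indicated sequences in $K$, with constants independent of the sequence.
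\begin{enumerate}[label=(\roman*)]
\item $\kappa g<1$ on $K$, and $y_1\le\dots\le y_m$.
\item $\kappa h<1$ on $K$, and $y_1\ge\dots\ge y_m$.
\item Every point of $K$ is matched, and the sequence is arbitrary.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a resting interface.} Suppose that $\alpha^\pm,\beta^\pm$ are positive Lipschitz functions on $K$ with
\begin{equation}\label{eq:W1}
\alpha^+(Tp+R^+q)^2+\beta^-(R^-p+Tq)^2\le\alpha^-p^2+\beta^+q^2,\qquad p,q\in\R .
\end{equation}
Extend them to positive Lipschitz functions on $[a,b]$ with value $1$ at $a$ and $b$. For $y\in K$ put
\[
V_y(x)=\int_a^y\alpha^-(u^-)^2+\beta^-(w^-)^2\,dz+\int_y^b\alpha^+(u^+)^2+\beta^+(w^+)^2\,dz .
\]
These forms are uniformly equivalent to $\|x\|_X^2$. Let $x(s)=S_y(s)x_0$ with $x_0\in D(A_y)$. By \eqref{eq:pq} and integration by parts on both sides of $y$,
\begin{align*}
\frac{d}{ds}V_y(x(s))={}&\big[q^2-p^2\big]_a^b+\big(\alpha^+(p^+)^2+\beta^-(q^-)^2-\alpha^-(p^-)^2-\beta^+(q^+)^2\big)(y)\\
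&+\int_a^b\alpha'p^2-\beta'q^2+2\sigma(\beta-\alpha)pq\,dz .
\end{align*}
The first term is nonpositive by Lemma~\ref{lem:waves}\,(iii), and the second by \eqref{eq:scat} and \eqref{eq:W1}. The integral is at most $2\omega V_y(x(s))$, with $\omega$ independent of $y$. By Gronwall's lemma and density,
\[
V_y(S_y(s)x)\le \mathrm e^{2\omega s}V_y(x),\qquad x\in X,\ s\ge0 .
\]
It therefore suffices to find weights that satisfy \eqref{eq:W1} and $V_{y_{j+1}}\le V_{y_j}$.

\emph{Step 2: monotone sequences.} In case (i), fix $\nu>1$ with $\nu\max_K(\kappa g)^2<1$. On $K$ take
\[
\alpha^-=1,\qquad\alpha^+=\nu G_{11}^2,\qquad\beta^-=\varepsilon,\qquad\beta^+=1/\varepsilon .
\]
By Lemma~\ref{lem:waves}\,(iv), we have $V_{y'}\le V_y$ for $y\le y'$ in $K$ provided that
\begin{equation}\label{eq:W2}
\alpha^-(G_{11}u+G_{12}w)^2+\beta^-(G_{21}u+G_{22}w)^2\le\alpha^+u^2+\beta^+w^2,\qquad u,w\in\R .
\end{equation}
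In \eqref{eq:W1} and in \eqref{eq:W2}, the right side minus the left side is a binary quadratic form. By \eqref{eq:loop}, its first diagonal entry is $1-\nu(\kappa g)^2-O(\varepsilon)$ and $(\nu-1)G_{11}^2-O(\varepsilon)$, respectively. Its second diagonal entry is $1/\varepsilon-O(1)$, and its off-diagonal entry is $O(1)$, uniformly on $K$. So both forms are positive definite for small $\varepsilon$. Case (ii) follows by reflection.

\emph{Step 3: matched points.} On $K$ take $\alpha^-=1/g$, $\alpha^+=g$, $\beta^-=h$ and $\beta^+=1/h$. By \eqref{eq:equalZ}, equality holds in \eqref{eq:W2}, so $V_y$ does not depend on $y\in K$. After $p$ and $q$ are replaced by $\sqrt g\,p$ and $\sqrt h\,q$, inequality \eqref{eq:W1} says that
\[
B=\begin{bmatrix}\kappa g&(1-\kappa)\sqrt{gh}\\(1-\kappa)\sqrt{gh}&\kappa h\end{bmatrix}
\]
has norm at most $1$. As $B$ is symmetric with nonnegative trace, its norm is its largest eigenvalue. Finally, $I-B\ge0$ by \eqref{eq:matched}.
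\end{proof}

\subsection{Amplification of Pulses}\label{sub:nec}
In this subsection we assume that $(A(t))_{t\in[0,\tau]}$ is stable, and we test \eqref{eq:kato} on concentrated waves.

Let $\hat A_y$ arise from $A_y$ by deleting the right-hand sides of \eqref{eq:pq}, with the same domain, and let $\hat S_y$ be its semigroup. The differences $\hat A_y-A_y$ are bounded, uniformly in $y$. Stability is preserved under uniformly bounded perturbations \cite[Theorem 5.2.3]{P}. Hence there is a constant $C$ such that
\begin{equation}\label{eq:C}
\|\hat S_{y_m}(s_m)\cdots\hat S_{y_1}(s_1)x\|_{y_m}\le C\|x\|_{y_1}
\end{equation}
for all admissible sequences, whenever $s_1+\dots+s_m\le1$.

We use the profile familiar from the sharpness of Hardy's inequality,
\[
\varphi_\varepsilon(z)=\big(2|z|\log(1/\varepsilon)\big)^{-1/2}\,\mathbf 1_{\{\varepsilon^2<|z|<\varepsilon\}},\qquad\|\varphi_\varepsilon\|_{L^2}=1 .
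\]
Let the interface be at $y$, and let $z_0\in(a,b)\setminus\{y\}$. A \emph{right pulse} of amplitude $c$ at $z_0$ is the family of states with $u=c\,\varphi_\varepsilon(\cdot-z_0)$ and $w=0$, taken in the medium that occupies $z_0$. A \emph{left pulse} is defined with $u$ and $w$ interchanged. A \emph{configuration} is a finite sum of pulses, up to an error that tends to $0$ in $X$ as $\varepsilon\to0$. Pulses of the same kind at the same point are added. The norm $\|\cdot\|_y$ of a configuration then tends to the Euclidean norm of its vector of amplitudes.

\begin{lemma}\label{lem:pulse}
The following operations map configurations to configurations.
\begin{enumerate}[label=(\roman*)]
\item \emph{Waiting}, that is, applying $\hat S_y(s)$. Right pulses travel along $\dot z=\lambda$ and left pulses along $\dot z=-\mu$, with constant amplitude. At $y$, their amplitudes are scattered according to \eqref{eq:scat}. Here we require that no pulse reaches $a$ or $b$, and that none is at $y$ at the beginning or the end.
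\item \emph{Moving} the interface from $y$ to $y'$, if no pulse is at $y$ or $y'$. The pair of amplitudes at a point $z$ between $y$ and $y'$ is multiplied by $G(z)$ if $y<y'$, and by $G(z)^{-1}$ if $y'<y$. The other pulses are unchanged.
\end{enumerate}
Consider finitely many such operations with admissible positions and total time at most $1$. Suppose that pulses of amplitudes $c_1,\dots,c_k$ are deleted along the way. Then the initial and final vectors of amplitudes satisfy
\begin{equation}\label{eq:amp}
|v_{\mathrm{fin}}|\le C\big(|v_{\mathrm{in}}|+|c_1|+\dots+|c_k|\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi$ be a $\mathcal C^1$ diffeomorphism near $0$ with $\Psi(0)=0$. We claim that
\begin{equation}\label{eq:inv}
\big\||\Psi'|^{1/2}\,\varphi_\varepsilon\circ\Psi-\varphi_\varepsilon\big\|_{L^2}\to0 .
\end{equation}
On the intersection of the supports, the quotient of the two functions is $|z\Psi'(z)/\Psi(z)|^{1/2}$, which tends to $1$ uniformly. On the symmetric difference of the supports, $|z|$ is comparable to $\varepsilon$ or to $\varepsilon^2$. This set therefore contributes $O(1/\log(1/\varepsilon))$ to the squared norm, and \eqref{eq:inv} follows.

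Under $\hat S_y$, and until the support reaches $a$ or $b$, the variables $p$ and $q$ are constant along their rays and are related at $y$ by \eqref{eq:scat}. For smooth $p,q$ vanishing near $y$ this prescription gives a classical solution, and the general case follows by density.

Follow one branch of one pulse, and let $\Psi(z)$ be the starting point of the ray that ends at $z$. The total travel time is fixed, so $|\Psi'(z)|$ is the initial speed divided by the final speed. Since $p=\sqrt\lambda\,u$ and $q=\sqrt\mu\,w$, the final profile is $|\Psi'|^{1/2}$ times the initial profile composed with $\Psi$, multiplied by $1$, $T$ or $R^\pm$. Thus (i) follows from \eqref{eq:inv}. Assertion (ii) follows from Lemma~\ref{lem:waves}\,(iv) and the continuity of $G$.

By linearity, the final configuration is the evolution of the initial one, minus the evolutions of the deleted pulses from their moments of deletion. Applying \eqref{eq:C} to each term and letting $\varepsilon\to0$ gives \eqref{eq:amp}.
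\end{proof}

Let all four speeds lie in $[c_{\min},c_{\max}]$, where $c_{\min}>0$, and put $\varrho=c_{\max}/c_{\min}$. Each construction below starts in a window $(z_*-\eta,z_*+\eta)$, and one right pulse stays in this window the whole time. The total time is then at most $2\eta/c_{\min}$, and all pulses remain within $(1+2\varrho)\eta$ of $z_*$. For small $\eta$, the restrictions on the time and on the endpoints in Lemma~\ref{lem:pulse} are therefore met. We always fix the number of operations first and then let $\eta\to0$, so that all coefficients converge to their values at $z_*$.

\begin{lemma}\label{lem:mono}
We have $\kappa g<1$ on $I_\to$ and $\kappa h<1$ on $I_\leftarrow$.
\end{lemma}

\begin{proof}
By reflection it suffices to consider $z_*\in I_\to$. By the intermediate value theorem, every window around $z_*$ contains an interval in which all increasing sequences are admissible. Choose $z_0<z_1<\dots<z_{n+1}$ in it. Start with the interface at $z_1$ and a right pulse of amplitude $1$ at $z_0$. For $j=1,\dots,n$, wait until the pulse has crossed $z_j$ and reached $(z_j+z_{j+1})/2$, and then move the interface to $z_{j+1}$.

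In each round the amplitude is multiplied first by $T$ and then by $G_{11}$. Two left pulses are emitted, with relative amplitudes $R^-$ and $G_{21}T$. They never meet the interface again. They also stay at distinct points, because they leave a right-moving pulse at distinct times. Letting $\eta\to0$ in \eqref{eq:amp} and using \eqref{eq:loop}, we obtain at $z_*$
\[
\big((R^-)^2+(G_{21}T)^2\big)\sum_{j=0}^{n-1}(\kappa g)^{2j}\le C^2\qquad\text{for all }n .
\]
The first factor is positive. Indeed, $T=0$ implies $R^-=1$, and $G_{21}=0$ implies $Z^+=Z^-$ and hence $R^->0$. Consequently $\kappa g<1$.
\end{proof}

An oscillating path may visit each point only a few times. The next lemma finds a chain of turns through which a single wave can be led.

\begin{lemma}\label{lem:chain}
Let $t_*$ be an oscillation time and $z_*=l(t_*)$. Then $z_*\in I_\to\cap I_\leftarrow$. Moreover, after a reflection if necessary, the following holds for all $N\in\mathbb N$ and $\eta>0$. There are $\delta>0$ and $y_1<\dots<y_{N+1}$ such that
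\begin{enumerate}[label=(\roman*)]
\item the intervals $K_j=[y_j-\delta,y_j+\delta]$ are disjoint and contained in $(z_*-\eta,z_*+\eta)$;
\item every finite sequence that visits $K_1,\dots,K_{N+1}$ in this order, and is nonincreasing within each $K_j$, is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
On one side of $t_*$, the path is not monotone on any open interval with endpoint $t_*$. Each such interval contains times $t<t'<t''$ for which $l(t')$ is strictly larger than both $l(t)$ and $l(t'')$, or strictly smaller than both. During $[t,t'']$, some open interval of values is therefore crossed both upward and downward. This proves the first assertion.

Choose $N^2+1$ disjoint time intervals of this kind on which $|l-z_*|<\eta$. From the associated intervals of values choose distinct points, and order them by time. By the theorem of Erd\H os and Szekeres \cite{ES}, $N+1$ of these points form a monotone sequence. If it is increasing, the downward crossings give (i) and (ii) for small $\delta$. If it is decreasing, the upward crossings give (i) and (ii) for the reflected path. One of the two alternatives occurs for infinitely many pairs $(N,\eta)=(N,1/N)$, and hence for all $N$ and $\eta$.
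\end{proof}

\begin{lemma}\label{lem:osc}
If $t_*$ is an oscillation time, then $z_*=l(t_*)$ is matched.
\end{lemma}

\begin{proof}
Condition \eqref{eq:matched} is invariant under reflection, so we may use the intervals $K_j$ of Lemma~\ref{lem:chain}. By that lemma and Lemma~\ref{lem:mono}, $\kappa g<1$ and $\kappa h<1$ at $z_*$.

\emph{Step 1: the impedances agree.} Start with the interface at $y_1+\delta$ and a right pulse of amplitude $1$ at $y_1-\delta$, which we call the leader. At the beginning of round $j\le N$, the interface is at $y_j+\delta$, the leader is to the left of $y_j$, and no pulse is to the right of the leader.

Wait until the leader reaches $y_j$. All other pulses are now to the left of $y_j-\delta_j$ for some $\delta_j\in(0,\delta)$. Move the interface to $y_j-\delta_j$. This multiplies the amplitude of the leader by $(G^{-1})_{11}$ and splits off a left pulse. Wait for a positive time, so short that no pulse reaches the interface and the leader stays in $K_j$. Then move the interface to $y_{j+1}+\delta$. No left pulse is at the position of the leader, so its amplitude is multiplied by $G_{11}$.

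After $N$ rounds, \eqref{eq:amp} and \eqref{eq:loop} give $\cosh^{2N}\theta(z_*)\le C$ in the limit $\eta\to0$. Since $N$ is arbitrary, $\theta(z_*)=0$.

\emph{Step 2: an amplifier for trains of pulses.} Fix $n\ge2$. A \emph{train} consists of $n$ right pulses at distinct points, numbered from right to left. At the beginning of round $j\le N$, the interface is at $y_j$, a train lies to its left, and all other pulses are left pulses to the left of $K_j$. Let $L_j$ be the length of the train when its first pulse reaches $\zeta_1=y_j$. Assume for the moment that $2\varrho L_j<\delta$.

Suppose that pulse $k<n$ has just been scattered by the interface at $\zeta_k$. Wait briefly, so that the emitted left pulse, now at $\xi<\zeta_k$, is still to the right of pulse $k+1$, now at $\xi'$. Choose $\zeta_{k+1}\in(\xi',\xi)$ such that
\[
\int_{\xi'}^{\zeta_{k+1}}\frac{dz}{\lambda^-}=\int_{\zeta_{k+1}}^{\xi}\frac{dz}{\mu^+},
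\]
and move the interface there. The only pulse that it passes is the emitted left pulse, whose amplitude is multiplied by $(G^{-1})_{22}$. We delete the right pulse that this move creates. By the choice of $\zeta_{k+1}$, the left pulse and pulse $k+1$ reach the interface simultaneously from opposite sides, and they are scattered together.

After the $n$th scattering, wait for a positive time of at most $L_j/c_{\min}$, and move the interface to $y_{j+1}$. It passes exactly the $n$ transmitted right pulses, whose amplitudes are multiplied by $G_{11}$. We delete the left pulses that this move creates. The transmitted pulses form a new train, in the original order. The last emitted left pulse lies to the left of $y_j$, so the next round can begin.

We check the geometry. The positions $\zeta_1>\dots>\zeta_n$ lie in $(y_j-L_j,y_j]\subset K_j$, so they are admissible. From the first scattering on, the round lasts at most $2L_j/c_{\min}$. The new train therefore lies in $(y_j-L_j,\,y_j+2\varrho L_j]\subset K_j$. Free travel changes its length by a factor of at most $\varrho$, whence $L_{j+1}\le3\varrho^2L_j$. If we start with a sufficiently short train in $K_1$, then $2\varrho L_j<\delta$ holds in all $N$ rounds.

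\emph{Step 3: the gain.} Give all pulses of the initial train the amplitude $1$, and let $\eta\to0$ with $n$ and $N$ fixed. Each deleted amplitude contains an off-diagonal entry of $G^{\pm1}$ as a factor, so it tends to $0$ by Step~1.

In one round, let $u_k$ and $\tilde u_k$ be the amplitudes of the old and the new train. Let $w_k$ be the amplitude of the left pulse that meets pulse $k$. By \eqref{eq:scat} and \eqref{eq:equalZ}, in the limit we have
\[
w_1=0,\qquad w_{k+1}=h\big((1-\kappa)u_k+\kappa w_k\big),\qquad \tilde u_k=g\big(\kappa u_k+(1-\kappa)w_k\big),
\]
with coefficients taken at $z_*$. So a round acts as the lower triangular Toeplitz matrix with symbol
\[
F(\zeta)=\kappa g+\frac{(1-\kappa)^2gh\,\zeta}{1-\kappa h\zeta}.
\]
After $N$ rounds, the $k$th amplitude is the sum $\Gamma_k$ of the first $k$ Taylor coefficients of $F^N$. These coefficients are nonnegative and $\kappa h<1$, so $\Gamma_k\to F(1)^N$ as $k\to\infty$. By \eqref{eq:amp},
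\[
\frac1n\sum_{k=1}^n\Gamma_k^2\le C^2 .
\]
Letting $n\to\infty$ gives $F(1)^N\le C$ for all $N$. Hence $F(1)\le1$, which is the last inequality in \eqref{eq:matched}.
\end{proof}

\subsection{The Stability Theorem}\label{sub:main}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let \textup{(A1)--(A3)} hold, and consider the following conditions.
\begin{enumerate}
\item[\textup{(S1)}] $\kappa g<1$ on $I_\to$ and $\kappa h<1$ on $I_\leftarrow$.
\item[\textup{(S2)}] $l(t)$ is matched for every oscillation time $t$.
\item[\textup{(S2$'$)}] Every oscillation time has a neighborhood in $[0,\tau]$ on which $l(t)$ is matched.
\end{enumerate}
If $(A(t))_{t\in[0,\tau]}$ is stable, then \textup{(S1)} and \textup{(S2)} hold. If \textup{(S1)} and \textup{(S2$'$)} hold, then $(A(t))_{t\in[0,\tau]}$ is stable.
\end{theorem}

\begin{proof}
The first assertion is the content of Lemmas~\ref{lem:mono} and~\ref{lem:osc}.

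Assume (S1) and (S2$'$). By compactness, $[0,\tau]$ can be divided into finitely many closed intervals $J$ on each of which $l$ is monotone or takes only matched values. If $l$ is constant on $J$, then \eqref{eq:kato} holds for times in $J$ because $S_y$ is a contraction semigroup. If $l$ is monotone and nonconstant on $J$, then $l(J)$ is contained in $I_\to$ or in $I_\leftarrow$, according to the direction, and Proposition~\ref{prop:suff}\,(i) or (ii) applies. In the remaining case, Proposition~\ref{prop:suff}\,(iii) applies.

Every product in \eqref{eq:kato} splits into at most one block for each $J$. Thus \eqref{eq:kato} holds with the product of the constants $M$ and the largest of the constants $\omega$.
\end{proof}

\begin{corollary}\label{cor:main}
Let \textup{(A1)--(A3)} hold.
\begin{enumerate}[label=(\roman*)]
\item If $l$ is piecewise monotone, then the family is stable if and only if \textup{(S1)} holds. This is always the case for $r=0$.
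\item Let $K\subset(a,b)$ be a nondegenerate compact interval. The family is stable for all continuous paths in $K$ if and only if it is stable for all $\mathcal C^\infty$ paths in $K$, and this holds if and only if every point of $K$ is matched. In that case, one equivalent Hilbert norm and one $\omega$ give \eqref{eq:kato} with $M=1$ for all these paths.
\item Let $\Q^\pm$ be constant. If $l$ is not piecewise monotone, then the family is stable if and only if \eqref{eq:matched} holds. Together with \textup{(i)}, this decides stability for every continuous path.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) there are no oscillation times, and $r=0$ gives $\kappa=0$. In (iii), the conditions (S2) and (S2$'$) both reduce to \eqref{eq:matched}, which contains (S1). In (ii), sufficiency and the last statement come from Proposition~\ref{prop:suff}\,(iii), with the norm $V_y^{1/2}$. For necessity, let $z_*\in K$ and
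\[
l(0)=z_*,\qquad l(t)=z_*\pm\varepsilon\,\mathrm e^{-1/t}\sin^2(1/t),\quad t>0 .
\]
For a suitable sign and all small $\varepsilon>0$, this is a $\mathcal C^\infty$ path in $K$ with oscillation time $0$. Hence (S2) shows that $z_*$ is matched.
\end{proof}

In particular, an unmatched point gives rise to unstable smooth paths of arbitrarily small amplitude and speed.

\begin{remark}\label{rem:compare}
For diagonal densities we have $gh=1$, and the last inequality in \eqref{eq:matched} becomes $\kappa(g+1/g-2)\le0$. So for $r=0$ a point is matched if and only if $\Q^+$ is a scalar multiple of $\Q^-$ there. For $r>0$ it is matched if and only if $\Q^+=\Q^-$ there.

Consequently, the proportionality assumed in \cite{K,KMMW2} is exactly what stability for all paths requires when $r=0$ and the densities are diagonal. Equality at a reference point is never needed. For piecewise monotone paths and $r=0$, neither proportionality nor diagonality is needed. This also settles the question raised by \cite[Example IV.1]{KMMW2}: for $r=0$ and nonproportional diagonal densities, the family is stable for all piecewise monotone paths and unstable for some smooth paths.

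The criterion \cite[Corollary 5.26]{K} for $r>0$ assumes proportional densities. On functions supported near $y=l(t)$, it requires a multiple of $e_1(y^-)^2-e_1(y^+)^2$ to be bounded above by a constant times $\|e\|_{L^2}^2$. The two traces can be prescribed freely on functions of arbitrarily small norm. So the multiple must vanish, which there means $\Q^+(y)=\Q^-(y)$.
\end{remark}

\begin{example}[Transmission Lines and a Moving Resistor]
Take the coupled lines of \cite[Example 5.16]{K} with constant capacitances $C^\pm$, constant inductances $L^\pm$, and interface resistance $R_I>0$. Then $\Q^\pm=\diag(1/C^\pm,1/L^\pm)$ and $r=1/R_I$. The impedances are $Z^\pm=\sqrt{L^\pm/C^\pm}$, and the speeds are $c^\pm=1/\sqrt{L^\pm C^\pm}$. For a nonconstant nondecreasing path, the family is stable if and only if
\[
R_I>(Z^-+Z^+)\Big(\sqrt{c^-/c^+}-1\Big).
\]
Thus any resistance suffices if the slower line grows at the expense of the faster one, while the opposite motion requires a resistance above an explicit threshold. For a path that is not piecewise monotone, the family is stable only if the two lines are identical.
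\end{example}

\section{Generation of an Evolution System}\label{sec:gen}
In \cite{K,KMMW2}, stability is intended as a first step towards solving $\dot x(t)=A(t)x(t)$. We show that the next step is possible only in a narrow range of velocities.

A \emph{classical solution} on $[s,\tau]$ is a function $x\in\mathcal C([s,\tau],X)\cap\mathcal C^1((s,\tau),X)$ with $x(t)\in D(A(t))$ for $t>s$ that solves the equation on $(s,\tau)$. An \emph{evolution system} is a strongly continuous family $U(t,s)\in\mathcal L(X)$, $0\le s\le t\le\tau$, with $U(s,s)=I$ and $U(t,t')U(t',s)=U(t,s)$. We say that $(A(t))$ \emph{generates} it if, for each $s<\tau$, the function $U(\cdot,s)x_0$ is a classical solution for all $x_0$ in a dense subset of $X$.

\begin{theorem}\label{thm:gen}
Let \textup{(A1)--(A3)} hold, and let $l$ be nonconstant and $\mathcal C^1$.
\begin{enumerate}[label=(\roman*)]
\item If $(A(t))_{t\in[0,\tau]}$ generates an evolution system, then
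\begin{equation}\label{eq:window}
\lambda^-(l)\le\dot l\le\lambda^+(l)\ \text{ on }[0,\tau],\qquad\text{or}\qquad\mu^+(l)\le-\dot l\le\mu^-(l)\ \text{ on }[0,\tau].
\end{equation}
In particular, no evolution system is generated if $\dot l$ has a zero.
\item If $\Q^\pm$ are constant and diagonal, $r=0$, and one alternative in \eqref{eq:window} holds with strict inequalities, then $(A(t))_{t\in[0,\tau]}$ generates an evolution system.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: classical solutions do not jump.} Let $x$ be a classical solution on an open time interval $J$ on which $\dot l\ne0$. Since $A(t)x(t)=\dot x(t)$ is locally bounded in $X$, the function $x(t)$ is locally bounded in $H^1$ on each side of $l(t)$. Together with continuity in $X$, this makes $x$ jointly continuous up to the curve $z=l(t)$ from either side. As $x\in\mathcal C^1(J,X)$, the function $x(z,\cdot)$ is locally absolutely continuous for almost every $z$. Hence the two traces on the curve coincide.

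By \eqref{eq:int}, the common trace is annihilated by the two row vectors
\[
(\Q^+-\Q^-)_{2\bullet}\qquad\text{and}\qquad\Q^-_{2\bullet}-r(\Q^--\Q^+)_{1\bullet},
\]
evaluated at $l(t)$. If the first vanishes, the second has the entry $Q_{22}^->0$. So, after shrinking $J$, the trace of every classical solution is a multiple of one continuous vector $v(t)\neq0$.

\emph{Step 2: proof of (i).} The speeds are bounded away from $0$ and $\dot l$ is continuous. By reflection it therefore suffices to exclude an interval $J$ on which $0<\dot l<\lambda^-(l)$, or on which $\dot l>\lambda^+(l)$. Write $p^*=p^-$ in the first case and $p^*=p^+$ in the second. In both cases, the rays of $p^*$ and of $q^+$ run into the interface.

Either the $q^+$-component of $v$ vanishes on $J$, or it has no zero on a subinterval. So on some interval $[s,s+\delta_0]$ all classical solutions satisfy
\begin{equation}\label{eq:rel}
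m_1(t)\,p^*(l(t),t)+m_2(t)\,q^+(l(t),t)=0,
\end{equation}
where $m_1,m_2$ are fixed continuous functions and one of them is identically $1$.

Let $\pi(t)$ and $\chi(t)$ be the positions at time $s$ of the two rays that reach $(l(t),t)$. For small $\delta_0$, the moduli of $\dot\pi$ and $\dot\chi$ are bounded above and away from $0$, because the rays are transversal to the curve. The same holds for the positions at intermediate times. Let $x=U(\cdot,s)x_0$ be a classical solution with initial waves $p_0^*,q_0^+$. We integrate \eqref{eq:pq} along the rays and use \eqref{eq:rel} and Minkowski's inequality. For $\delta\le\delta_0$ this gives
\[
\big\|m_1\,(p_0^*\circ\pi)+m_2\,(q_0^+\circ\chi)\big\|_{L^2(s,s+\delta)}\le C_1\int_s^{s+\delta}\|x(t)\|_X\,dt\le C_2\,\delta\,\|x_0\|_X .
\]
The constants do not depend on $\delta$ or $x_0$, since $U$ is uniformly bounded. By density, the inequality between the outer terms holds for all $x_0\in X$.

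Choose $x_0\ne0$ consisting only of the wave whose coefficient is $1$, supported in $\pi([s,s+\delta])$ or $\chi([s,s+\delta])$, respectively. The left side is then at least $c\|x_0\|_X$, with $c>0$ independent of $\delta$. This is a contradiction for small $\delta$.

\emph{Step 3: proof of (ii).} Put $c^\pm=\lambda^\pm=\mu^\pm$. By reflection we may assume $c^-<\dot l<c^+$. On each side, $p$ is a function of $z-c^\pm t$ and $q$ is a function of $z+c^\pm t$. Only the rays of $q^+$ run into the interface; those of $p^+$, $p^-$ and $q^-$ emanate from it.

At the interface we require $x_2=0$ and the continuity of $x_1$. This implies \eqref{eq:int}, and it prescribes $p^+$, $p^-$ and $q^-$ as fixed multiples of $q^+$. The kernel of $W_B$ has dimension two, so by Lemma~\ref{lem:waves}\,(iii) condition \eqref{eq:bdy} prescribes $p(a),q(b)$ linearly in terms of $q(a),p(b)$.

Since $l$ stays away from $a$ and $b$, tracing rays backward determines $x(t)$ from $x(s)$ in a bounded number of steps. Each step is a $\mathcal C^1$ change of variable, as the four functions $l(t)\pm c^-t$ and $l(t)\pm c^+t$ have nonvanishing derivatives. We obtain uniformly bounded operators $U(t,s)$ that satisfy the composition law. For smooth $x_0$ with compact support in $(a,b)\setminus\{l(s_0)\}$, the function $U(t,s)x_0$ is jointly continuous for $s$ near $s_0$. By density, $U$ is strongly continuous.

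Finally, let $x_0$ belong to the dense subspace $D(A(s))\cap H^1([a,b],\R^2)$. The four wave profiles are then continuous at their junctions, so they are $H^1$ functions. Hence $x(t)\in D(A(t))$. As $x$ has no jump, its time derivative is the piecewise one, namely $A(t)x(t)$. This derivative is continuous in $X$ because translations are continuous in $L^2$. Thus $x$ is a classical solution.
\end{proof}

\begin{remark}
Theorem~\ref{thm:gen} concerns the abstract equation posed in \cite{K,KMMW2}. It does not exclude solutions of the two differential equations that jump across the interface, as in the transmission problems studied by Iguchi and Lannes \cite{IL}. Kato stability is known not to be necessary for well-posedness of abstract evolution problems \cite{NS}. For the present family it is far from sufficient: if $r=0$, every nonconstant monotone $\mathcal C^1$ path with $\dot l(0)=0$ gives a stable family that generates no evolution system.
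\end{remark}

\section{Conclusions and Future Work}\label{sec:concl}
For Lipschitz densities, the stability of the family $(A(t))$ is governed by local algebraic conditions. Along a monotone piece of the path, only the gain $\kappa g$ or $\kappa h$ matters. At an oscillation time, the impedances must agree and the reflections must satisfy the last inequality in \eqref{eq:matched}. The dissipative boundary conditions and the velocity of the interface play no role.

Two questions remain. Theorem~\ref{thm:main} does not decide stability when (S1) and (S2) hold but (S2$'$) fails. This can happen only if the densities are variable and the path is not piecewise monotone. We expect the answer to depend on how fast the mismatch vanishes compared with the oscillation of the path. Moreover, within the velocity range \eqref{eq:window}, we have proved generation only for constant diagonal densities, $r=0$, and strict inequalities.

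\end{document}
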